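# Conjugate-Gradient Speedups in Distributed Online Learning over Networks: Optimal Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network of diameter $\Delta$ face time-varying convex costs with gradients bounded by $L$ and Hessians between $mI$ and $MI$. Xu, Zhu, Shang, and Wu proposed a conjugate gradient method for this problem, with an $O(\sqrt T)$ regret bound that grows quadratically in $\kappa=M/m$. The best dimension-free bound now known is $(L^2/m)\log T$ times a network factor. We show that the square-root speedup of conjugate gradients can be obtained in the regret itself. Let $\Lambda$ bound the gradients in the geometry of the unknown curvature, so that $L^2/M\le\Lambda^2\le L^2/m$. We obtain regret $O(\Delta\min\{\sqrt\kappa\,\Lambda^2,L^2/m\}\log T)$, a gain of up to $\sqrt\kappa$. When $m=0$ and $\Lambda$ is finite, as in sensor estimation, we obtain $O(T^{1/3})$ in place of $O(\sqrt T)$. On every connected graph, both rates are optimal among dimension-free bounds for deterministic first-order algorithms. Neither is attainable by such an algorithm if it queries only the current cost.

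## 1. Introduction

Many estimation and learning tasks ask a network of agents to minimize an average of private convex costs while communicating only with neighbors [1–3]. In the online version, the costs change in every round and are disclosed after the decisions are made. An agent is judged by its regret, the excess of its total cost over that of the best fixed decision. All bounds quoted below are normalized to the average cost of the $n$ agents, and $\rho$ denotes the spectral gap of the weight matrix.

Yan et al. [4] and Hosseini et al. [5] obtained $O(\sqrt T)$ regret by gradient descent and dual averaging, respectively. Wan et al. [6] used accelerated gossip to obtain

$$
O\big(\rho^{-1/4}LR\sqrt{T\log n}\big)\qquad\text{and}\qquad O\big(\rho^{-1/2}(\log n)(L^2/m)\log T\big) \tag{1}
$$

for convex and $m$-strongly convex costs on a set of diameter $R$. They also gave nearly matching lower bounds in $n$, $\rho$, and $T$. Yang et al. [7] extended these rates to compressed messages. For exp-concave costs in dimension $d$, Qiu et al. [8] obtained $O(d\rho^{-1/2}\log^2T)$. Adaptation to an unknown geometry by a single learner was studied in [10, 11]. To our knowledge, (1) contains the best dimension-free guarantees for the distributed problem.

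For a fixed cost, conjugate gradients and related accelerated methods reduce the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, and this is optimal over networks [12, 13]. Xu et al. [9] sought an online counterpart with their algorithm D-OCG. Their Theorem 1 gives a bound of order $(\sqrt n\,\kappa/\rho+\kappa^2)\sqrt T$, which shows no advantage over gradient methods. It leaves open whether acceleration can reduce regret when the costs are adversarial.

We answer this question with three contributions.

1. Under the gradient and Hessian bounds of [9], we obtain regret $O(\Delta\min\{\sqrt\kappa\Lambda^2,L^2/m\}\log T)$. Since $\Delta=O(\rho^{-1/2}\log n)$ [14], this is never worse than the logarithmic bound in (1). When $\Lambda^2\asymp L^2/M$, it replaces $L^2/m$ by $L^2/\sqrt{mM}$. For $m=0$ and finite $\Lambda$, the same method has regret $O(T^{1/3})$.
2. We prove matching lower bounds for every agent of every connected graph.
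3. We prove that deterministic algorithms that query only the current cost suffer $\Omega(\Delta(L^2/m)\log T)$ and $\Omega(T^{3/7})$ in these two cases. This class includes D-OCG and the algorithm behind (1).

Our method uses earlier costs as its proximal function, and it averages over a spanning tree rather than with a prescribed weight matrix. Several ingredients are borrowed. Blocking and tree averaging appear in [6, 15], and doubling epochs in [16]. Costs serve as Bregman regularizers in [17, 18], and distributed conjugate gradients are used for inexact Newton steps in [19]. The lower bounds build on Nesterov's chain [20], its division between distant agents [12, 13], resisting oracles [21], and the quadratic game of [22].

Section 2 fixes the model and Section 3 describes the algorithm. Section 4 contains the regret bounds, Section 5 applies them to sensor networks, and Section 6 concludes. Two proofs are placed in the Appendix.

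## 2. Preliminaries

### 2.1. Distributed Online Optimization

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ agents and diameter $\Delta$. In round $t$, agent $i$ does three things in order.

1. It plays $x_i(t)\in\mathcal X\subset\mathbb R^d$.
2. It makes at most $Q$ queries, each returning the value and gradient of one of its own costs $f_{t',i}$, $t'\le t$, at a chosen point.
3. It sends messages to its neighbors, which arrive before round $t+1$.

We call $Q$ the *budget*. A *current-cost algorithm* queries only $t'=t$. With $f_t=\frac1n\sum_if_{t,i}$, the regret of agent $i$ is

$$
R_T(i)=\sum_{t=1}^Tf_t(x_i(t))-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).
$$

Fix a breadth-first spanning tree. Given one vector per agent, partial sums reach the root in $\Delta$ rounds, and the average returns to all agents in $\Delta$ more. We call these $2\Delta$ rounds a *sweep*. A sweep sends one vector once along each tree edge in each direction.

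### 2.2. An Accelerated Method

We need a method with the worst-case rate of conjugate gradients that also handles constraints and nonquadratic costs. We use the following scheme [23]. Start from $p_0=v_0\in\mathcal X$, put $\theta_s=2/(s+2)$, and iterate

$$
\begin{aligned}
q_s&=(1-\theta_s)p_s+\theta_sv_s,\\
v_{s+1}&=\Pi_{\mathcal X}\big(v_s-\nabla\Phi(q_s)/(\theta_s\bar M)\big),\\
p_{s+1}&=(1-\theta_s)p_s+\theta_sv_{s+1},
\end{aligned}\tag{2}
$$

where $\Pi_{\mathcal X}$ is Euclidean projection. We measure the error by

$$
e_\Phi(x)=\sqrt{2\big(\Phi(x)-\min\nolimits_{\mathcal X}\Phi\big)}.
$$

**Lemma 1** (see [23]). *If $0\prec\bar mI\preceq\nabla^2\Phi\preceq\bar MI$ on $\mathcal X$ and $k\ge4\sqrt{\bar M/\bar m}$, then $e_\Phi(p_{k-1})\le\frac12e_\Phi(p_0)$.*

The standard proof is recalled in Appendix A.

### 2.3. Notation and Assumptions

For $H\succeq0$, write $\|v\|_H=\sqrt{v^\top Hv}$. We assume the following.

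- **(i)** The set $\mathcal X$ is compact and convex, contains $0$, and has diameter at most $R$.
- **(ii)** Each $f_{t,i}$ is twice continuously differentiable. On $\mathcal X$, we have $\|\nabla f_t\|\le L$ and $mI\preceq\nabla^2f_t\preceq MI$, where $m\ge0$ and $M>0$.
- **(iii)** There is a matrix $H\succeq mI$, unknown to the agents, such that for all $t$, $x\in\mathcal X$, and $v\in\mathbb R^d$,
$$
\nabla^2f_t(x)\succeq H,\qquad\langle\nabla f_t(x),v\rangle\le\Lambda\|v\|_H .
$$

Bounds on the individual costs, as in [9], imply (ii). **If $m>0$, then (iii) is no additional restriction**, because it holds with $H=mI$ and $\Lambda=L/\sqrt m$. It only allows a smaller $\Lambda$ to be used when one exists. If $m=0$, it is a restriction, and it is satisfied in Section 5.

Assumptions (ii) and (iii) give $\|\nabla f_t\|\le\sqrt M\Lambda$, so we always take $L\le\sqrt M\Lambda$. Finally, put

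$$
\kappa=\frac Mm,\qquad\Gamma(T)=\frac{MR^2T}{\Delta\Lambda^2},\qquad D_t(x,y)=f_t(x)-f_t(y)-\langle\nabla f_t(y),x-y\rangle .
$$

## 3. Distributed Online Accelerated Bregman Algorithm

All agents play a common point $x_t$. Let $g_t=\nabla f_t(x_t)$. Epoch $j\ge0$ consists of the rounds $E_j=\{2^j,\dots,2^{j+1}-1\}$. For $j\ge1$, let $W_j=|E_{j-1}|=2^{j-1}$.

Epoch $j$ performs dual averaging with the proximal function

$$
\varphi_j(x)=\psi_j(x)+\frac{\varepsilon_j}2\|x-x_{2^j-1}\|^2,
$$

where $\varepsilon_j\ge0$ and $m+\varepsilon_j>0$. There are two versions of $\psi_j$:

$$
\text{averaged: }\ \psi_j(x)=\frac1{W_j}\sum_{t\in E_{j-1}}D_t(x,x_t),\qquad\text{sampled: }\ \psi_j(x)=D_{\tau_j}(x,x_{\tau_j}).
$$

The indices $\tau_j$ are independent, uniform on $E_{j-1}$, and drawn in advance from a shared seed. In both versions, $\nabla\psi_j(x)$ is an average of locally computable vectors, so one sweep evaluates it.

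> **Algorithm 1: Distributed Online Accelerated Bregman Algorithm (D-OAB).**
>
> Play $x_1=0$. For each epoch $j=1,2,\dots$:
>
> 1. Set $k_j=\big\lceil4\sqrt{(M+\varepsilon_j)/(m+\varepsilon_j)}\big\rceil$, $K_j=2\Delta k_j$, $z=0$, and $w_1=x_{2^j-1}$.
> 2. Divide the epoch into blocks of $K_j$ rounds, the last possibly shorter. Play $w_b$ throughout block $b$.
> 3. Use the first sweep of block $b$ to add $\sum_{t\in\text{block }b-1}g_t$ to $z$. This sum is empty for $b=1$.
> 4. Use the other $k_j-1$ sweeps to run (2) on $\varphi_j+\langle z,\cdot\rangle/W_j$, with $\bar M=M+\varepsilon_j$ and $p_0=w_b$. Set $w_{b+1}=p_{k_j-1}$.
> 5. At the end of the epoch, discard any unfinished computation.

Each message is one vector in $\mathbb R^d$, and the horizon need not be known. The averaged version is deterministic and has budget at most $T$. In the sampled version, an agent stores two past costs and $O(1)$ vectors, and evaluates at most two gradients per round.

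Any exact averaging routine can replace the tree. For example, if the weight matrix $P$ has $r$ distinct eigenvalues $\lambda\ne1$, then $\prod_\lambda(P-\lambda I)/(1-\lambda)$ averages in $r$ gossip steps. Theorem 1 then holds with $r$ in place of $\Delta$. On a cycle with uniform weights, $r=\Delta$.

## 4. Regret Bound Analysis

We first state the main results.

**Theorem 1.** *Assume (i)–(iii) and let $T\ge2$. The averaged version of Algorithm 1 satisfies the following for every agent $i$.*

*(a) If $m>0$ and $\varepsilon_j=0$, then*

$$
R_T(i)\le122\,\Delta\sqrt\kappa\,\Lambda^2\log_2T .
$$

*(b) If $m\ge0$ and $\varepsilon_j=25M\,\Gamma(W_j)^{-2/3}$, then*

$$
R_T(i)\le141\,\big(\Delta^2\Lambda^4MR^2T\big)^{1/3}+122\,\Delta\Lambda^2\log_2T .
$$

*For costs fixed in advance, the sampled version satisfies both bounds in expectation.*

**Corollary 1.** *Assume (i) and (ii) with $m>0$. One deterministic algorithm, with messages of $O(d)$ numbers, satisfies*

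$$
R_T(i)\le1100\,\Delta\min\Big\{\sqrt\kappa\,\Lambda^2,\frac{L^2}m\Big\}\log_2T+\frac{2\Delta L^2}m
$$

*for all agents, all $T\ge2$, and every $\Lambda$ for which (iii) holds.*

The lower bounds allow messages of unlimited size. In both, $c>0$ is an absolute constant.

**Theorem 2.** *Fix $G$, an agent $i$, and the constants in (i)–(iii). Let $T$ be sufficiently large in terms of these, let $Q\ge1$, and let $d\ge(nQ+n+2)T$. There is a ball $\mathcal X\subset\mathbb R^d$ on which every deterministic algorithm with budget $Q$ suffers the following regret on some costs satisfying (i)–(iii).*

*(a) If $M\ge9m>0$, then $R_T(i)\ge c\,\Delta\min\{\sqrt\kappa\Lambda^2,L^2/m\}\log T$.*

*(b) If $m=0$ and $2MR\le L$, then $R_T(i)\ge c\,(\Delta^2\Lambda^4MR^2T)^{1/3}$.*

*These costs have the form $f_{t,i}(x)=\frac12\|A_ix-v_{t,i}\|^2$, with $f_t\le\Lambda^2/2$ on $\mathcal X$.*

**Theorem 3.** *In the setting of Theorem 2, there is a ball on which every deterministic current-cost algorithm with budget $Q$ suffers, on some quadratic costs satisfying (i)–(iii),*

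$$
R_T(i)\ge c\,\Delta\frac{L^2}m\log T\ \text{ in case (a)},\qquad R_T(i)\ge c\,\Delta\Lambda^2\,\Gamma(T)^{3/7}\ \text{ in case (b)}.
$$

Theorem 2 shows that Corollary 1 and Theorem 1(b) are tight up to absolute constants for large $T$. Theorem 3, whose instances have time-varying Hessians, shows that access to past costs is necessary for deterministic algorithms. It covers D-OCG because an exact line search on a quadratic takes two queries.

### 4.1. Upper Bounds

**Lemma 2.** *For $x,y\in\mathcal X$, we have $\|x-y\|_H\le2\Lambda$ and $0\le D_t(x,y)\le4\Lambda^2$.*

*Proof.* Convexity gives $D_t\ge0$. By (iii),

$$
\|x-y\|_H^2\le D_t(x,y)+D_t(y,x)=\langle\nabla f_t(x)-\nabla f_t(y),x-y\rangle\le2\Lambda\|x-y\|_H .
$$

Both upper bounds follow. ∎

The next lemma controls the optimization error in the unknown geometry, with no loss of a condition number.

**Lemma 3.** *Let $\nabla^2\Phi\succeq H$ on $\mathcal X$, and let $y$ minimize $\Phi$ on $\mathcal X$. Let $\Phi'=\Phi+\langle p,\cdot\rangle$, where $\langle p,v\rangle\le\eta\|v\|_H$ for all $v$. Then, for $x\in\mathcal X$,*

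$$
\|x-y\|_H\le e_\Phi(x),\qquad e_{\Phi'}(x)\le e_\Phi(x)+\eta .
$$

*Proof.* Optimality of $y$ gives $\Phi(x)-\Phi(y)\ge\frac12\|x-y\|_H^2$, which is the first claim. Let $y'$ minimize $\Phi'$, and put $e=e_\Phi(x)$ and $r=\|y-y'\|_H$. Then

$$
\begin{aligned}
\Phi'(x)-\Phi'(y')&=[\Phi(x)-\Phi(y)]+[\Phi(y)-\Phi(y')]+\langle p,x-y'\rangle\\
&\le\tfrac12e^2-\tfrac12r^2+\eta(e+r)\le\tfrac12(e+\eta)^2 .\qquad∎
\end{aligned}
$$

From now on, the last epoch is truncated at round $T$.

**Lemma 4.** *In either version, for every $j\ge1$ and $x^*\in\mathcal X$,*

$$
\sum_{t\in E_j}\langle g_t,x_t-x^*\rangle\le W_j\varphi_j(x^*)+12K_j\Lambda^2 .
$$

*Proof.* Drop the index $j$ and number the rounds of the epoch $s=1,\dots,N$, where $N\le2W$. Let $y_s$ minimize

$$
\Phi_s=\varphi+\frac1W\sum_{r\le s}\langle g_r,\cdot\rangle
$$

on $\mathcal X$. The Hessian of $\Phi_s$ lies between $H+\varepsilon I$ and $(M+\varepsilon)I$.

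Since $\Phi_{s-1}(y_{s-1})\le\Phi_{s-1}(y_s)$, we have $\langle g_s,y_s\rangle\le W[\Phi_s(y_s)-\Phi_{s-1}(y_{s-1})]$. Sum over $s$, and use $\Phi_N(y_N)\le\Phi_N(x^*)$ and $\varphi\ge0$. This gives

$$
\sum_{s\le N}\langle g_s,y_s-x^*\rangle\le W\varphi(x^*). \tag{3}
$$

Put $\eta=K\Lambda/W$ and $e_b=e_{\Phi_{(b-1)K}}(w_b)$. By Lemma 2, $\varphi(w_1)\le4\Lambda^2$, so $e_1\le3\Lambda$. During block $b$, the algorithm runs (2) on $\Phi_{(b-1)K}$. Lemmas 1 and 3 therefore give $e_{b+1}\le e_b/2+\eta$, and hence

$$
e_b\le2\eta+3\Lambda\,2^{1-b}.
$$

For a round $s$ in block $b$, Lemma 3 gives $\|w_b-y_s\|_H\le e_{\Phi_s}(w_b)\le e_b+\eta$. By (iii),

$$
\sum_{s\le N}\langle g_s,x_s-y_s\rangle\le\Lambda\,(3\eta N+6\Lambda K)\le12K\Lambda^2 .
$$

Adding (3) completes the proof. ∎

*Proof of Theorem 1.* Let $x^*$ be a best fixed decision and put $\mathcal D_j=\sum_{t\in E_j}D_t(x^*,x_t)\ge0$. By the definition of $D_t$,

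$$
R_T(i)=\sum_{j=0}^{J}\Big(\sum_{t\in E_j}\langle g_t,x_t-x^*\rangle-\mathcal D_j\Big),\qquad J=\lfloor\log_2T\rfloor .
$$

In the averaged version, $W_j\psi_j(x^*)=\mathcal D_{j-1}$. In the sampled version, this equality holds in expectation, because $x^*$ is fixed and the decisions in $E_{j-1}$ are independent of $\tau_j$. Thus the term $W_j\psi_j(x^*)$ from Lemma 4 cancels the negative term of the preceding epoch.

By Lemma 2, $\langle g_1,x_1-x^*\rangle\le2\Lambda^2$. Also, $K_j\le10\Delta\sqrt{(M+\varepsilon_j)/(m+\varepsilon_j)}$. Therefore

$$
R_T(i)\le2\Lambda^2+\sum_{j=1}^J\Big(120\,\Delta\Lambda^2\sqrt{\frac{M+\varepsilon_j}{m+\varepsilon_j}}+\frac{W_j\varepsilon_jR^2}2\Big),
$$

with an expectation on the left in the sampled version. Taking $\varepsilon_j=0$ proves (a).

In (b), the square root is at most $1+\Gamma(W_j)^{1/3}/5$, and the last term equals $12.5\,\Delta\Lambda^2\Gamma(W_j)^{1/3}$. The $j$th summand is thus at most $\Delta\Lambda^2\big(120+36.5\,\Gamma(W_j)^{1/3}\big)$. Since $\sum_{j\le J}W_j^{1/3}\le3.85\,T^{1/3}$, (b) follows. ∎

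*Proof of Corollary 1.* Run two averaged copies of Algorithm 1 with $\varepsilon_j=0$, each querying at its own points. The first uses the true costs and does not need to know $\Lambda$. The second, with points $x_t'$ and with $M$ replaced by $m$, uses the surrogates

$$
\tilde f_{t,i}(x)=\langle\nabla f_{t,i}(x_t'),x\rangle+\frac m2\|x-x_t'\|^2 .
$$

By strong convexity of $f_t$, the true regret of the second copy is at most its surrogate regret. Lemma 2 with $H=mI$ shows that $\mathcal X$ has diameter at most $2L/m$, so $\|\nabla\tilde f_t\|\le3L$. Theorem 1(a), with $\kappa=1$ and $\Lambda^2=9L^2/m$, bounds this regret by $1098\,\Delta(L^2/m)\log_2T$.

In every round, start an additional sweep that averages the true costs of the two points. The result is available $2\Delta$ rounds later. Following [25], run a separate exponentially weighted average of the two copies on each residue class of rounds modulo $2\Delta$.

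The function $\exp(-\alpha f_t)$ is concave for $\alpha=m/L^2$, since $\nabla^2f_t\succeq\alpha\nabla f_t\nabla f_t^\top$. For such costs, exponential weighting with rate $\alpha$ loses at most $(\ln2)/\alpha$ to either of two experts [24, Section 3.3]. Summing over the $2\Delta$ classes proves the claim. ∎

### 4.2. Lower Bounds

One construction gives all four lower bounds.

**Lemma 5.** *Let $V_1,V_2\subset\mathcal V$ be nonempty sets at distance $\delta\ge1$, and let $i_0\in V_1$. Let $\ell,q\ge1$ be integers, and let $\mu>0$ and $0<R_0\le R$ satisfy*

$$
\mu\ge m,\qquad9\ell^2q\mu\le M,\qquad2MR_0\le L,\qquad4q^2\mu R_0^2\le\Lambda^2 . \tag{4}
$$

*Put $B_0=\lfloor\Lambda^2/(\mu R_0^2)\rfloor$ and $B=\lfloor T/(\ell q\Delta)\rfloor$. Let $\mathcal X$ be the centered ball of diameter $R_0$ in dimension $d\ge(nQ+n+2)T$. Consider a deterministic algorithm with budget $Q$, required to be current-cost if $q>1$. Then some quadratic costs satisfying (i)–(iii) force*

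$$
R_T(i_0)\ge\frac\delta{200}\min\Big\{\ell q\Lambda^2,\frac{L^2}\mu\Big\}\sum_{B_0<b\le B}\frac1b . \tag{5}
$$

*If $q=1$, these costs have the form stated in Theorem 2.*

The proof is in Appendix B. In the construction, successive gradients push along a common direction of low curvature, which the agents cannot compute in time.

*Proof of Theorems 2 and 3.* Take $V_1=\{i\}$, and let $V_2$ consist of an agent farthest from $i$. Then $\delta\ge\Delta/2$.

*Case (a).* Put $\mu=m$. For Theorem 2, take $q=1$ and $\ell=\lfloor\sqrt\kappa/3\rfloor\ge\sqrt\kappa/6$. For Theorem 3, take $\ell=1$ and $q=\lfloor\kappa/9\rfloor\ge\kappa/18$, and recall that $\kappa\Lambda^2\ge L^2/m$. Choose $R_0$ small enough for (4). None of these choices depends on $T$, so the sum in (5) is at least $\frac12\ln T$ for large $T$. Both claims follow.

*Case (b).* Put $R_0=R$ and $\mu=M/(9\ell^2q)$, with

$$
\begin{aligned}
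q&=1,&\ell&=\lfloor(\Gamma(T)/18)^{1/3}\rfloor&&\text{for Theorem 2},\\
q&=\ell^2,&\ell&=\lfloor(\Gamma(T)/18)^{1/7}\rfloor&&\text{for Theorem 3}.
\end{aligned}
$$

In both cases $q^2\mu\le M$ and $4MR^2\le L^2/M\le\Lambda^2$, so (4) holds. Moreover, $18\ell^3q^2\le\Gamma(T)$, which gives $B\ge2B_0$. The sum in (5) is therefore at least $1/2$. For large $T$, we have $L^2/\mu=9\ell^2qL^2/M\ge\ell q\Lambda^2$. Hence $R_T(i)\ge\Delta\ell q\Lambda^2/800$, which gives both claims. ∎

**Remark.** These instances satisfy (ii) for the average cost. On paths and cycles, one can instead take $|V_1|,|V_2|\ge n/4$ with $\delta=\Omega(\Delta)$. Each local cost in Appendix B then satisfies $0\le f_{t,i}\le4f_t$ and $mI\preceq\nabla^2f_{t,i}\preceq4MI$, so $\|\nabla f_{t,i}\|\le4\sqrt M\Lambda$ on $\mathcal X$. For $L=\sqrt M\Lambda$ and agents in $V_1$, the lower bounds thus persist, up to constants, under the agentwise assumptions of [9].

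## 5. Application to Sensor Networks

We evaluate the bounds analytically on the estimation model of [9]. Sensor $i$ has a fixed observation matrix $A_i$ and cost $f_{t,i}(x)=\frac12\|A_ix-v_{t,i}\|^2$. Let $H=\frac1n\sum_iA_i^\top A_i$, with extreme eigenvalues $m$ and $M$. By the Cauchy–Schwarz inequality,

$$
\langle\nabla f_t(x),v\rangle\le\sqrt{2f_t(x)}\,\|v\|_H .
$$

Thus (iii) holds whenever $f_t\le\Lambda^2/2$ on $\mathcal X$, even if $H$ is singular. The averaged version stores no past costs here, since $\nabla\psi_j(x)=H(x-\bar x)$, where $\bar x$ is the mean decision of the preceding epoch.

Suppose that $\mathcal X$ is a ball of diameter $R$ and $v_{t,i}=A_i\vartheta_t+\eta_{t,i}$. The signals $\vartheta_t\in\mathcal X$ and the noise may be adversarial, subject to $\frac1n\sum_i\|\eta_{t,i}\|^2\le MR^2$. Then $\Lambda=2\sqrt MR$ is valid. Every valid gradient bound satisfies $L\ge MR/2$, as one sees by comparing gradients at antipodal points along a top eigenvector of $H$. In units of $MR^2$, the dimension-free guarantees have the following orders.

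| | $m>0$ | $m=0$ |
|---|---|---|
| Wan et al. [6] | $\rho^{-1/2}(\log n)\,\kappa\log T$ | $\rho^{-1/4}\sqrt{T\log n}$ |
| Theorem 1 | $\Delta\sqrt\kappa\log T$ | $\Delta^{2/3}T^{1/3}+\Delta\log T$ |

When $d$ is small, dimension-dependent methods such as that of [8] can do better than both rows.

## 6. Conclusion

Acceleration reduces adversarial regret over networks. For deterministic first-order algorithms and long horizons, the optimal dimension-free regret is $\Theta(\Delta\min\{\sqrt\kappa\Lambda^2,L^2/m\}\log T)$ for strongly convex costs. Under (iii) without strong convexity, it is $\Theta((\Delta^2\Lambda^4MR^2T)^{1/3})$ in the range covered by Theorem 2. We have not proved lower bounds for randomized algorithms, and we do not know whether the exponent $3/7$ is sharp for current-cost algorithms.

## Appendix

### A. Proof of Lemma 1

Let $y$ minimize $\Phi$ on $\mathcal X$, and let $l_s\le\Phi$ be the linearization of $\Phi$ at $q_s$. The point $v_{s+1}$ minimizes $l_s(v)+\frac{\bar M\theta_s}2\|v-v_s\|^2$ on $\mathcal X$, and $p_{s+1}-q_s=\theta_s(v_{s+1}-v_s)$. By smoothness and then strong convexity of this subproblem,

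$$
\begin{aligned}
\Phi(p_{s+1})&\le(1-\theta_s)\Phi(p_s)+\theta_s\Big[l_s(v_{s+1})+\frac{\bar M\theta_s}2\|v_{s+1}-v_s\|^2\Big]\\
&\le(1-\theta_s)\Phi(p_s)+\theta_s\Phi(y)+\frac{\bar M\theta_s^2}2\big(\|y-v_s\|^2-\|y-v_{s+1}\|^2\big).
\end{aligned}
$$

Subtract $\Phi(y)$, divide by $\theta_s^2$, and sum over $s\le k-2$. Since $\theta_0=1$ and $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$, we obtain

$$
\Phi(p_{k-1})-\Phi(y)\le\frac{2\bar M}{k^2}\|p_0-y\|^2\le\frac{4\bar M}{\bar mk^2}\big(\Phi(p_0)-\Phi(y)\big).
$$

The last coefficient is at most $1/4$. ∎

### B. Proof of Lemma 5

**Step 1: the costs.** A *stage* consists of $\delta$ rounds, a *segment* of $\ell$ stages, and a *phase* of $q$ segments. We use $B$ phases, and all remaining rounds are assigned the phase index $B+1$.

Stage $s$ owns two vectors $u_{2s-1},u_{2s}$. The whole family is orthonormal and will be chosen in Step 3. The $2\ell$ vectors of each segment form a path. Its links are $a_p=u_{p+1}-u_p$, for the indices $p$ not divisible by $2\ell$.

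Let $h_b$ be the sum of the vectors of phase $b$ divided by $\sqrt{2\ell q}$, and put $h_{B+1}=0$. The vectors $h_1,\dots,h_B$ are orthonormal and orthogonal to all links. Set

$$
\nu=q\mu,\qquad\lambda=2\ell^2\nu,\qquad\xi=\frac15\min\Big\{\frac\Lambda{\sqrt{\nu\ell}},\frac L{\nu\ell}\Big\},\qquad\zeta=\xi\sqrt{q\ell/2},
$$

so that

$$
\mu\zeta^2=\frac1{50}\min\Big\{\Lambda^2,\frac{L^2}{\ell q\mu}\Big\}. \tag{6}
$$

Put $(\xi_b,\zeta_b)=(\xi,\zeta)$ for $B_0<b\le B$, and $(\xi_b,\zeta_b)=(0,0)$ otherwise. Define

$$
c_b=\sum_{b'<b}\frac{\zeta_{b'}}{b'}h_{b'},\qquad S_b=\nu I-(\nu-\mu)\sum_{b'\ne b}h_{b'}h_{b'}^\top .
$$

By (4), $B_0\ge4q^2$ and $B_0\ge\Lambda^2/(2\mu R_0^2)$. Hence $\|c_b\|^2\le\zeta^2/B_0\le R_0^2/25$, and so $c_b\in\mathcal X$.

Suppose round $t$ lies in phase $b\le B$ and in stage $s$, and that this is the $\sigma$th stage of its segment. Put $p_0=2(s-\sigma)$ and

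$$
o_t=c_b+\xi_b\sum_{r=1}^{2\sigma-1}u_{p_0+r},\qquad\phi_t(p_0+r)=\frac{\xi_b\,r}{2\ell^2}\quad(1\le r<2\sigma),
$$

with $\phi_t(p)=0$ for all other links. In phase $B+1$, put $o_t=c_{B+1}$ and $\phi_t=0$.

Agents in $V_1$ hold the even links, agents in $V_2$ hold the odd links, and other agents hold none. With $\omega_i=n/|V_r|$ for $i\in V_r$, define

$$
f_{t,i}(x)=\frac12\|x-o_t\|_{S_b}^2+\frac{\lambda\omega_i}2\sum_{p\text{ held by }i}\big(\langle a_p,x\rangle-\phi_t(p)\big)^2 . \tag{7}
$$

If $q=1$, then $S_b=\mu I$, so (7) is a least-squares cost with a fixed matrix $A_i$.

**Step 2: the assumptions hold.** Put

$$
H=\nu I-(\nu-\mu)\sum_bh_bh_b^\top+\lambda\sum_pa_pa_p^\top .
$$

In phase $b$, the Hessian of $f_t$ is $H_b=H+(\nu-\mu)h_bh_b^\top$. A path Laplacian has norm at most $4$, so

$$
\mu I\preceq H\preceq H_b\preceq(1+8\ell^2)\nu I\preceq MI .
$$

For $b\le B$, the vector $h_b$ is an eigenvector of $H$ and $H_b$, with eigenvalues $\mu$ and $\nu$, respectively. The two matrices agree on $h_b^\perp$.

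The gradient at $c_b$ vanishes in phase $B+1$. In the other phases it telescopes:

$$
\gamma_t:=\nabla f_t(c_b)=-\nu\xi_b\sum_{r=1}^{2\sigma-1}\big(u_{p_0+r}+r\,a_{p_0+r}\big)=-\nu\xi_b(2\sigma-1)\,u_{2s}. \tag{8}
$$

Using $\sum_{r<2\ell}r^2\le8\ell^3/3$, we also get $f_t(c_b)\le\nu\xi^2\ell+\frac23\nu\xi^2\ell\le2\nu\xi^2\ell$.

Since $f_t$ is a nonnegative quadratic, $\|\gamma_t\|_{H_b^{-1}}^2\le2f_t(c_b)$. By (8), $\langle\gamma_t,h_b\rangle^2\le2\mu\nu\xi^2\ell$. Therefore

$$
\|\gamma_t\|_{H^{-1}}^2\le\|\gamma_t\|_{H_b^{-1}}^2+\frac{\langle\gamma_t,h_b\rangle^2}\mu\le6\nu\xi^2\ell\le\frac{\Lambda^2}4,\qquad\|\gamma_t\|\le2\nu\xi\ell\le\frac L2 .
$$

For $x\in\mathcal X$, condition (4) and $L\le\sqrt M\Lambda$ give

$$
\|H_b(x-c_b)\|_{H^{-1}}^2\le\max\{M,q^2\mu\}R_0^2\le\frac{\Lambda^2}4,\qquad\|H_b(x-c_b)\|\le\frac L2 .
$$

As $\nabla f_t(x)=\gamma_t+H_b(x-c_b)$, assumptions (ii) and (iii) follow. The triangle inequality for least-squares residuals also gives $\sqrt{2f_t(x)}\le\sqrt{2f_t(c_b)}+\sqrt MR_0\le\Lambda$.

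**Step 3: choosing the vectors.** We choose the family so that

$$
\langle x_{i_0}(t),u_{2s}\rangle=0\qquad\text{for every round }t\text{ of every stage }s. \tag{9}
$$

Call the activity of agent $i$ in round $t$ of stage $s$ *early* if $t-(s-1)\delta\le\operatorname{dist}(i,V_2)$, and *late* otherwise. All activities of $V_1$ are early, and all those of $V_2$ are late. Messages travel one edge per round, so an early activity depends only on earlier stages and on earlier early activities.

We may therefore simulate stage $s$ in this order: choose $u_{2s-1}$, run the early activities, choose $u_{2s}$, and run the late activities. Each new unit vector is chosen orthogonal to all previous vectors and to all points played or queried so far. There are at most $2T$ vectors and $n(Q+1)T$ points, so the dimension suffices.

It remains to check that each answer is determined by the vectors already chosen. Suppose these are $u_1,\dots,u_k$, where $k\in\{2s-1,2s\}$, and agent $i$ queries $f_{t',i}$ at $x$. The point $o_{t'}$ is a known combination of $u_1,\dots,u_{2s-1}$, and $x$ will be orthogonal to every later vector. Consider the terms of (7).

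- If $q=1$, the first term is $\frac\mu2\|x-o_{t'}\|^2$, which is known. If $q>1$, then $t'=t$, and $S_b(x-o_t)$ involves only the known vectors $h_{b'}$ with $b'<b$. Indeed, $h_b$ is absent from $S_b$, and the later ones are orthogonal to $x-o_t$.
- Links with $p<k$ are known.
- Links with $p>k$ have $\langle a_p,x\rangle=\phi_{t'}(p)=0$. They contribute neither value nor gradient.
- The link $p=k$, if it exists, is not held by agent $i$. In an early activity, $k$ is odd and $i\notin V_2$. In a late activity, $k$ is even and $i\notin V_1$.

Thus the simulation coincides with the run of the algorithm on the final costs. Since the activities of $i_0$ are early, (9) holds.

**Step 4: the regret.** By (8), (9), and convexity, $f_t(x_{i_0}(t))\ge f_t(c_b)$ in every round of phase $b$. We compare with $x^*=c_{B+1}$, so phase $B+1$ contributes a nonnegative amount.

Let $b\le B$. The point $x^*$ lies in the span of $h_1,\dots,h_B$, and $\langle h_b,x^*-c_b\rangle=\zeta_b/b$. For each stage $s$ of phase $b$, we have $\langle u_{2s},x^*-c_b\rangle=\zeta_b/(b\sqrt{2\ell q})$. The mean of $2\sigma-1$ over a phase is $\ell$. Hence the mean of $f_t(x^*)-f_t(c_b)$ over phase $b$ equals

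$$
-\frac{\mu\zeta_b^2}b+\frac\mu2\|x^*-c_b\|^2+\frac{(\nu-\mu)\zeta_b^2}{2b^2}.
$$

Exchanging the order of summation gives

$$
\sum_{b\le B}\|x^*-c_b\|^2=\sum_{b\le B}\ \sum_{b\le b'\le B}\frac{\zeta_{b'}^2}{b'^2}=\sum_{b\le B}\frac{\zeta_b^2}b .
$$

Each phase has $\delta\ell q$ rounds, and $B_0\ge2q$. Therefore

$$
R_T(i_0)\ge\delta\ell q\,\frac{\mu\zeta^2}2\sum_{B_0<b\le B}\Big(\frac1b-\frac{q-1}{b^2}\Big)\ge\frac{\delta\ell q\,\mu\zeta^2}4\sum_{B_0<b\le B}\frac1b .
$$

Substituting (6) proves (5). ∎
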